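# The Exact Trade-off between Communication and Efficiency for a Focus Parameter in Distributed Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** How much must be communicated to estimate one parameter of a distributed regression efficiently, and do iterative methods lower the cost? We answer both questions for Gaussian covariates and errors with known covariance. There are $K$ machines with $n$ observations each, and $q$ auxiliary coefficients in a ball of radius proportional to $(q/n)^{1/2}$, where $K,q\to\infty$, $q/n\to\kappa\le1$ and $\log(Kn)=o(q)$. Bits are counted in both directions on every link, and shared randomness is allowed. For every budget of order $q$ bits per machine, we determine the limiting minimax loss of effective sample size over all protocols with any number of rounds. One-shot protocols attain this limit, so interaction gives no asymptotic gain at an equal budget. With $o(q)$ bits per machine, averaging local ridge estimates is optimal. The lower bound rests on an inequality that raises the spectrum of a local Gram matrix while accounting exactly for lost Fisher information and communicated bits.

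*Key words and phrases:* Communication complexity; Distributed estimation; Focus parameter; Minimax efficiency; Model averaging.

## 1. Introduction

Many regression studies are carried out for the sake of one parameter. The focused information criterion (Claeskens and Hjort, 2003) and focused model averaging (Hjort and Claeskens, 2003; Liu, 2015) treat the auxiliary covariates according to their effect on the estimate of that parameter.

Zhang, Chen and Xing (in press) brought these methods to distributed data. They combined them with one-shot averaging (Zhang et al., 2013) and with the iterative algorithms of Shamir et al. (2014) and Jordan et al. (2019). The iterative versions were more accurate in their experiments, but they exchange whole coefficient vectors for every candidate model. The authors close by pointing to this conflict between efficiency and communication. Behind it lies a basic question: for a scalar focus and a given number of bits, what is the best possible accuracy?

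Earlier results do not settle this question. Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021) computed the efficiency of averaged least squares. It is $1-\kappa$ when there are many machines and the ratio of dimension to local sample size tends to $\kappa<1$. This describes one procedure and leaves open whether another does better at the same cost. The communication lower bounds of Duchi et al. (2014), Garg et al. (2014), Braverman et al. (2016) and Barnes et al. (2020) cover general procedures, but they concern a whole parameter vector and give orders of magnitude. Hadar et al. (2019) obtained a sharp constant under unlimited interaction for a correlation between two parties, a problem without nuisance parameters.

The closest result on the constructive side is due to Harbuzova, Ordentlich and Polyanskiy (2026). They found the distortion attained by an isotropic Gaussian codebook when only the encoder knows the metric. They also showed that its rate is within 0.11 bit per coordinate of the water-filling lower bound. We use their code. Water-filling treats the metric as known to both sides and in general does not match their rate, so we need a different lower bound.

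This article determines the whole trade-off curve for Gaussian regression with known covariance, many machines and $\kappa\le1$. To our knowledge, it is the first exact result of this kind for a parameter with a growing number of nuisance parameters. Firstly, the lower bound holds for any number of rounds, any division of the budget among machines and any final estimator. Secondly, one-shot protocols attain it. Thirdly, when $\kappa>0$, improving the limiting efficiency of local averaging requires order $q$ bits per machine, although the target is a single number.

Section 2 gives the framework, the estimator and the main theorems. Section 3 draws consequences for least squares and model averaging, and Section 4 discusses limitations. All proofs are in the *Supplementary material* that follows Section 4.

## 2. Model framework and distributed estimation of the focus parameter

### 2.1 The statistical model

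Machine $k\in\{1,\dots,K\}$ holds $\mathcal D_k=\{(y_{k,i},x_{k,i},z_{k,i})\}_{i=1}^n$, where

$$y_{k,i}=\mu x_{k,i}+z_{k,i}^{\mathrm T}\gamma+\varepsilon_{k,i},\tag{2.1}$$

and the vectors $(x_{k,i},z_{k,i},\varepsilon_{k,i})$ are independent $\mathcal N(0,I_{q+2})$. In matrix form, $y_k=\mu x_k+Z_k\gamma+\varepsilon_k$. The focus parameter is $\mu$, and $N=Kn$. Any nonzero linear focus in a regression with centered Gaussian covariates of known nonsingular covariance and Gaussian errors of known variance reduces to (2.1) by whitening, rotation and scaling.

For a fixed $\tau>0$, the parameter space is

$$\Theta_\tau=\{(\mu,\gamma):|\mu|\le1,\ \|\gamma\|^2\le q/(n\tau)\}.$$

Thus $\gamma=\delta/\sqrt n$, and the entries of $\delta$ have mean square at most $1/\tau$. This is local misspecification on the scale of one machine. We also write $\Theta_0=[-1,1]\times\mathbb R^q$.

### 2.2 Communication protocols

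Each machine has a two-way link to a center, which has no data. All parties see a random element $U$ that is independent of the data. A bit sent by machine $k$ is a function of $U$, $\mathcal D_k$ and the earlier bits on its link. The center's bits, and the order in which it serves the links, are functions of $U$ and all earlier bits. As usual, $U$ and the earlier bits on a link determine whose turn it is on that link and whether the exchange has ended.

The estimator $\hat\mu$ is a function of $U$ and the transcript. A protocol has budget $B$ if at most $B$ bits cross the links in total, for all data and all $U$. A broadcast is charged once for each recipient. A protocol is *one-shot* if the center sends nothing.

Let $\mathcal R=\sup_{\Theta_\tau}E(\hat\mu-\mu)^2$. The pooled data carry Fisher information $N$ about $\mu$, and $1/\mathcal R$ is an effective sample size. In the spirit of Hodges and Lehmann (1970), define the *deficiency*

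$$\Delta=\frac{N-1/\mathcal R}{Kq}.$$

It is the number of observations lost per machine and per auxiliary covariate. The efficiency is $1/(N\mathcal R)=1-(q/n)\Delta$. Pooled least squares has $\Delta=(q+2)/(Kq)$, whereas averaged least squares has $\Delta=(q+2)/q$ if $n>q+2$. The deficiency therefore separates these procedures even when $q/n\to0$.

### 2.3 A one-shot estimator

Machine $k$ rotates its rows so that $x_k$ becomes $(\|x_k\|,0,\dots,0)^{\mathrm T}$. Denote the first rotated row by $(y_{k,0},z_{k,0})$ and the remaining rows by $(\tilde y_k,\tilde Z_k)$. Then

$$y_{k,0}=\mu\|x_k\|+z_{k,0}^{\mathrm T}\gamma+\varepsilon_{k,0},\qquad \tilde y_k=\tilde Z_k\gamma+\tilde\varepsilon_k .$$

The machine computes

$$H_k=\tilde Z_k^{\mathrm T}\tilde Z_k/n+\tau I,\qquad \tilde\gamma_k=H_k^{-1}\tilde Z_k^{\mathrm T}\tilde y_k/n .$$

From a codebook contained in $U$, it selects the vector $w_k$ that minimizes $(z_{k,0}-w)^{\mathrm T}H_k^{-1}(z_{k,0}-w)$. The first $\lceil\sqrt K\rceil$ machines instead set $w_k=0$ and send a quantized version of $\tilde Z_k^{\mathrm T}\tilde y_k/(n-1)$. The center averages these vectors to obtain a pilot estimate $\hat\gamma$. The estimator is

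$$\hat\mu=\frac1K\sum_{k=1}^K\hat\mu_k,\qquad 
\hat\mu_k=\frac{y_{k,0}-(z_{k,0}-w_k)^{\mathrm T}\tilde\gamma_k-w_k^{\mathrm T}\hat\gamma}{\|x_k\|}.\tag{2.2}$$

Each machine sends the index of $w_k$ and two rounded scalars, namely $\{y_{k,0}-(z_{k,0}-w_k)^{\mathrm T}\tilde\gamma_k\}/\|x_k\|$ and $1/\|x_k\|$.

The vector $z_{k,0}$ is the covariate imbalance on machine $k$. The center corrects for the part $w_k$ with its accurate pilot, and the machine corrects for the rest with its own ridge fit. If every $w_k$ is zero, no pilot is needed and (2.2) is the average of the local ridge estimates of $\mu$.

### 2.4 Theoretical properties

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *$K\to\infty$, $q\to\infty$, $q/n\to\kappa\in[0,1]$ and $\log N=o(q)$.*

**Assumption 2.** *$B\log2/(Kq)\to R\in[0,\infty)$ and $B/(K\log N)\to\infty$.*

Thus $R/\log 2$ is the number of bits per machine and per covariate. The last condition lets each machine send a few accurate scalars.

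Let $\nu$ be the Marchenko–Pastur law. For $\kappa>0$ it has density $\{(t_+-t)(t-t_-)\}^{1/2}/(2\pi\kappa t)$ on $[t_-,t_+]$, where $t_\pm=(1\pm\sqrt\kappa)^2$. For $\kappa=0$ it is the point mass at one. Put

$$D(\lambda)=\int\frac{t}{t+\lambda}\,d\nu(t),\qquad \rho(\lambda)=\frac12\int\log\frac{t+\lambda}{t+\tau}\,d\nu(t),$$

and let $\lambda_R\ge\tau$ be the unique solution of $\rho(\lambda)=R$. The first theorem is the lower bound.

**Theorem 1.** *Let $\tau>0$. Under Assumptions 1 and 2, every sequence of protocols with budget $B$ satisfies $\liminf\Delta\ge D(\lambda_R)$.*

The difficulty is that the useful directions on a machine depend on its Gram matrix, which the center does not know, while interaction can make the machine's posterior for $\gamma$ far from Gaussian. The proof gives the machine extra observations that raise its smallest eigenvalues. A simultaneous perturbation of its imbalance vector makes all terms involving the unknown posterior cancel. Whenever two eigenvalues meet, the distinction between their eigenspaces can be forgotten, and this is where the center's ignorance is used.

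The next theorem shows that (2.2) matches the bound.

**Theorem 2.** *Let $\tau>0$ and let Assumptions 1 and 2 hold. If $R>0$ and $\tau<\lambda<\lambda_R$, then (2.2) can be implemented as a one-shot protocol that eventually has budget $B$ and satisfies $\limsup\Delta\le D(\lambda)$. If $R=0$, the same holds with $\lambda=\tau$ and all $w_k=0$.*

The resulting curve has an explicit form. For $0<D<1$, let

$$\Psi(D)=-\log D-\frac{1-\kappa}{\kappa}\log(1-\kappa D)-D,$$

with $\Psi(D)=-\log D$ when $\kappa=0$. Let $D_\tau$ be the root in $(0,1)$ of $(1-D)(1-\kappa D)=\tau D$.

**Theorem 3.** *Let $\tau>0$ and let Assumptions 1 and 2 hold. The infimum of $\Delta$ over all protocols with budget $B$ and its infimum over one-shot protocols with budget $B$ converge to the same limit $D^*$. This limit is the unique solution in $(0,D_\tau]$ of*

$$\Psi(D^*)-\Psi(D_\tau)=2R.\tag{2.3}$$

*In particular, $N$ times the minimax risk converges to $1/(1-\kappa D^*)$.*

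Since $D^*=D(\lambda_R)$, a rate $R$ is worth exactly as much as shrinking the parameter space from $\Theta_\tau$ to $\Theta_{\lambda_R}$ at rate zero. Since $D^*>0$, no finite rate gives full efficiency when $\kappa>0$.

## 3. Consequences for least squares and focused model averaging

### 3.1 Unrestricted auxiliary coefficients

Letting $\tau\downarrow0$ shows that the known loss of averaged least squares is forced by the budget.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $0<\kappa<1$, and take the maximal risk over $\Theta_0$. If $R=0$, the best limiting efficiency is $1-\kappa$, and averaged least squares attains it. A limiting efficiency $e\in(1-\kappa,1)$ requires*

$$R\ge\frac12\left\{\log\frac{\kappa}{1-e}-\frac{1-\kappa}{\kappa}\log\frac{e}{1-\kappa}+1-\frac{1-e}{\kappa}\right\}.\tag{3.1}$$

*The right side is the limit, as $\tau\downarrow0$, of the rate that is necessary and sufficient on $\Theta_\tau$.*

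Table 1: The right side of (3.1), in bits per machine and per covariate.

| | $e=0.90$ | $e=0.95$ | $e=0.99$ |
|---|---|---|---|
| $\kappa=0.25$ | 0.70 | 1.23 | 2.41 |
| $\kappa=0.50$ | 1.31 | 1.85 | 3.04 |
| $\kappa=0.75$ | 1.77 | 2.31 | 3.50 |

### 3.2 Large local samples

When $q/n\to0$, Theorem 3 gives the exact second-order term of the minimax risk. At rate zero, a fixed average of two candidate models attains it.

**Corollary 2.** *Let $\tau>0$ and let Assumptions 1 and 2 hold with $\kappa=0$. The minimax risk over $\Theta_\tau$ is*

$$\frac1N\left[1+\frac qn\left\{\frac{\exp(-2R)}{1+\tau}+o(1)\right\}\right].$$

*If $R=0$, it is attained by combining the averaged least squares estimators of $\mu$ from the narrow model $\gamma=0$ and from the full model, with weights $\tau/(1+\tau)$ and $1/(1+\tau)$.*

Theorem 1 applies to every distributed selection or averaging rule that respects the budget, whatever its candidate models. Theorem 2 uses one local fit. In this regime, therefore, neither more candidate models nor more rounds can improve the limiting minimax deficiency at an equal budget.

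## 4. Concluding remarks

We have found the exact minimax trade-off between bits and efficiency for a linear focus in model (2.1). The lower bound does not use $K\to\infty$, and it remains valid in any larger model, such as one with unknown covariance or heteroscedastic errors. Its attainment does use many machines, known covariance and known $\tau$. The codebook search takes exponential time, so a practical implementation needs a structured code.

The case $\kappa>1$ is not settled here. The local Gram matrix then has a large null space, and Lemma 3 below fails. Nonlinear foci and networks with free broadcast are also outside the scope of the theorems.

## Supplementary material

### S1. Standard facts

Let $G=Z^{\mathrm T}Z/n$, where $Z$ has $n$ or $n-1$ independent $\mathcal N(0,I_q)$ rows. The empirical spectral distribution of $G$ converges weakly in probability to $\nu$. Its largest eigenvalue converges in probability to $t_+$ and has bounded moments of every order. The function $m(\lambda)=\int(t+\lambda)^{-1}d\nu$ satisfies $1/m=\lambda+1/(1+\kappa m)$. See Bai and Silverstein (2010) and Davidson and Szarek (2001). Consequently,

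$$D(\lambda)=1-\lambda m(\lambda)=\frac{m(\lambda)}{1+\kappa m(\lambda)}.\tag{S.1}$$

We write $I$ for mutual information and $h$ for differential entropy. Throughout Sections S2 and S3, $\lambda\ge\tau>0$ are fixed, and

$$\alpha=\lambda-\tau,\qquad c(t)=\frac1{t+\lambda},\qquad \eta=\frac{\int tc^2\,d\nu}{\int c\,d\nu}.\tag{S.2}$$

### S2. A two-party problem

Let $H\succeq\tau I$ be a random symmetric matrix and $v$ a random vector in $\mathbb R^q$, with $E\operatorname{tr}H+E\|v\|^2<\infty$. Let $\delta\sim\mathcal N(0,I/\tau)$ be independent of $(H,v)$, and let

$$r\mid(H,v,\delta)\sim\mathcal N\big((H-\tau I)\delta,\ H-\tau I\big).$$

Put $A=(H,v,r)$. The law of $\delta$ given $A$ is $\mathcal N(H^{-1}r,H^{-1})$.

Call $(\Pi,\psi)$ *admissible* if $\Pi$ takes finitely many values, $\psi$ is a square-integrable function of $(\Pi,\delta)$, and

$$P(\Pi=s\mid A,\delta)=f_s(A)g_s(\delta)\tag{S.3}$$

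for some nonnegative functions $f_s,g_s$. Define

$$L=E\operatorname{Var}(v^{\mathrm T}\delta+\psi\mid A,\Pi),\qquad 
\mathcal C=\frac L{2\eta}+I(\Pi;A\mid\delta)+I(\Pi;\delta\mid A).$$

The two information terms form the internal information cost of Barak et al. (2013). Let $\mathcal V(H,v)\ge0$ be the infimum of $\mathcal C$ over admissible pairs. It depends only on the law of $(H,v)$.

**Sufficiency.** Suppose that $A$ is a function of a larger data set $\tilde A$ that gives the same posterior for $\delta$, and that (S.3) holds with $\tilde A$ in place of $A$. Then $\tilde A$ and $\delta$ are independent given $A$, so (S.3) also holds for $A$. The density of $\delta$ given $(\tilde A,\Pi)$ is proportional to

$$g_\Pi(\delta)\exp(r^{\mathrm T}\delta-\delta^{\mathrm T}H\delta/2),\tag{S.4}$$

which depends only on $(H,r,\Pi)$. Hence $L$ and $I(\Pi;\delta\mid\cdot)$ are the same for $A$ and $\tilde A$, while $I(\Pi;A\mid\delta)\le I(\Pi;\tilde A\mid\delta)$.

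**Lemma 1.** *(a) If $\mathcal E$ is an event of positive probability determined by $H$, then $\mathcal V(H,v)$ is at least $P(\mathcal E)$ times the value of $\mathcal V$ for the law of $(H,v)$ given $\mathcal E$.*

*(b) If $(H,v)$ and $(H',v')$ can be coupled so that $H'\succeq H$, $E\|v\|^2\le a_1^2$ and $E\|v-v'\|^2\le a_2^2$, with $a_1,a_2\ge0$, then*

$$\mathcal V(H',v')\le\mathcal V(H,v)+\frac{a_2(2a_1+a_2)}{2\eta\tau}.$$

*Proof.* (a) Conditioning on $\mathcal E$ preserves the law of $\delta$ and the form (S.3). The terms $L$ and $I(\Pi;\delta\mid A)$ are expectations of nonnegative functions of $A$. Also $I(\Pi;A\mid\delta)\ge I(\Pi;A\mid\delta,1_{\mathcal E})$. Discard the contribution of $\mathcal E^c$ in each term.

(b) Take an admissible pair for $A$. We may assume $L\le a_1^2/\tau$, since $\psi=0$ achieves this. Generate $(H',v')$ from $(H,v)$ with fresh randomness, and then generate $Y\sim\mathcal N((H'-H)\delta,H'-H)$ with fresh noise. Put $\tilde A=(A,H',v',Y)$ and $A'=(H',v',r+Y)$. Then $A'$ has the required law and is sufficient for $\delta$ in $\tilde A$. The new variables are independent of $\Pi$ given $(A,\delta)$, so

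$$I(\Pi;\tilde A\mid\delta)=I(\Pi;A\mid\delta),\qquad I(\Pi;\delta\mid\tilde A)\le I(\Pi;\delta,\tilde A\mid A)=I(\Pi;\delta\mid A).$$

Finally, $E\{(v-v')^{\mathrm T}\delta\}^2\le a_2^2/\tau$, so the new loss is at most $(\sqrt L+a_2/\sqrt\tau)^2$. ∎

The next lemma is the main step. Define

$$J(a,\beta)=\frac12\left\{\frac{\beta(a+\alpha)}\eta+\log\frac{a+\alpha}a\right\}.$$

**Lemma 2.** *Let $\tau\le a<a'$, $\phi=1/(a+\alpha)$ and $\phi'=1/(a'+\alpha)$, and suppose that*

$$\beta'=\beta-\eta(\phi-\phi')\ge0 .$$

*Suppose that $a$ is an eigenvalue of $H$ with nonrandom multiplicity $d$ and eigenprojection $P$. Suppose also that, given $H$, the vector $Pv$ is $\mathcal N(0,\beta\phi^{-2}P)$ and independent of $v-Pv$. Let $H'=H+(a'-a)P$, and obtain $v'$ from $v$ by replacing $Pv$ with a fresh $\mathcal N(0,\beta'\phi'^{-2}P)$ vector. Then*

$$\mathcal V(H,v)-dJ(a,\beta)\ge\mathcal V(H',v')-dJ(a',\beta').$$

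*Proof.* Put $b=a'-a$, so that $\phi-\phi'=b\phi\phi'$. Choose an orthonormal basis of the eigenspace as a measurable function of $H$. Let $v_1,\delta_1\in\mathbb R^d$ be the coordinates of $Pv,P\delta$, and put $v_2=v-Pv$. Then $v_1$ is independent of $(H,v_2,r,\delta)$.

Take an admissible pair for $A$. Only the law of $(H',v')$ matters, so we may choose the coupling. Generate the new coordinates $v_1'$ from $v_1$, with fresh randomness, so that

$$\phi v_1=\phi'v_1'+\xi,\tag{S.5}$$

where $\phi'v_1'\sim\mathcal N(0,\beta'I_d)$ and $\xi\sim\mathcal N(0,\eta(\phi-\phi')I_d)$ are independent. Let $Y=\delta_1+b^{-1/2}\xi_0$, where $\xi_0$ is a fresh standard Gaussian vector. Form $r'$ by adding to $r$ the vector of the eigenspace with coordinates $bY$.

Then $A'=(H',v',r')$ has the required law and is sufficient for $\delta$ in $(A,v_1',Y)$. Hence $(\Pi,\psi)$ is admissible for $A'$. Denote its loss and cost there by $L'$ and $\mathcal C'$. Put

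$$A^\circ=(H,v',r),\qquad C=\operatorname{Cov}(\delta_1\mid H,r,\Pi),\qquad W=C+I_d/b .$$

We compare the three terms of the cost in turn.

*The loss.* With $v_2$ held fixed, let $Q(u)$ be the variance of $u^{\mathrm T}\delta_1+v_2^{\mathrm T}\delta+\psi$ under (S.4). This is a quadratic function with Hessian $2C$, and $L=EQ(v_1)$. If $u$ is a function of $(A^\circ,\Pi)$, then

$$\operatorname{Var}\{v'^{\mathrm T}\delta+\psi+(u-v_1')^{\mathrm T}Y\mid A^\circ,\Pi\}=Q(u)+\|u-v_1'\|^2/b .$$

Let $u_0$ minimize the right side. By sufficiency, $L'=E\operatorname{Var}(v'^{\mathrm T}\delta+\psi\mid A^\circ,Y,\Pi)$, so $L'$ is at most the expected minimum. Expanding the quadratic around $u_0$ and evaluating it at $v_1$ gives

$$L-L'\ge E(v_1-u_0)^{\mathrm T}W(v_1-u_0)-E\|v_1-v_1'\|^2/b.\tag{S.6}$$

*The first information term.* Since $A'$ is a function of $(A^\circ,Y)$, and the noise in $Y$ is fresh, $I(\Pi;A'\mid\delta)\le I(\Pi;A^\circ\mid\delta)$. Also $I(\Pi;A\mid\delta)=I(\Pi;A^\circ,v_1\mid\delta)$. Therefore

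$$I(\Pi;A\mid\delta)-I(\Pi;A'\mid\delta)\ge I(\Pi;v_1\mid A^\circ,\delta)\ge h(v_1\mid v_1')-h(v_1\mid A^\circ,\Pi).$$

By (S.5), $h(v_1\mid v_1')=(d/2)\log(2\pi e\eta b\phi'/\phi)$. Bound the other entropy by the cross-entropy with $\mathcal N(u_0,\eta W^{-1})$, and use $\det W=b^{-d}\det(I+bC)$. This yields

$$\begin{aligned}I(\Pi;A\mid\delta)-I(\Pi;A'\mid\delta)\ge{}&\frac d2\Big(1+\log\frac{\phi'}\phi\Big)+\frac12E\log\det(I+bC)\\&-\frac1{2\eta}E(v_1-u_0)^{\mathrm T}W(v_1-u_0).\end{aligned}\tag{S.7}$$

*The second information term.* By sufficiency and the Gaussian maximum entropy inequality,

$$\begin{aligned}I(\Pi;\delta\mid A)-I(\Pi;\delta\mid A')&=I(\delta;Y\mid A)-I(\delta;Y\mid A,\Pi)\\&\ge\frac d2\log\frac{a'}a-\frac12E\log\det(I+bC).\end{aligned}\tag{S.8}$$

The quadratic form has finite expectation by (S.6), and the log-determinant does because $E\operatorname{tr}C\le d/a$. Divide (S.6) by $2\eta$ and add (S.7) and (S.8). All terms involving $C$ or $u_0$ cancel:

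$$\mathcal C-\mathcal C'\ge\frac d2\Big(1+\log\frac{a'\phi'}{a\phi}\Big)-\frac{E\|v_1-v_1'\|^2}{2\eta b}.$$

By (S.5), $v_1-v_1'=-b\phi'v_1'+\xi/\phi$, whose mean square is $d(b^2\beta'+\eta b\phi'/\phi)$. The right side therefore equals

$$\frac d2\Big(b\phi'-\frac{b\beta'}\eta+\log\frac{a'\phi'}{a\phi}\Big)=d\{J(a,\beta)-J(a',\beta')\}.$$

Now use $\mathcal C'\ge\mathcal V(H',v')$ and take the infimum over admissible pairs. ∎

### S3. Raising the whole spectrum

Lemma 2 uses up variance at each step. The next lemma shows that enough remains if the smallest eigenvalues are raised first. Let $P(\ell)=\nu([0,\ell])$ and

$$F(\ell)=\int_{[0,\ell]}\big[tc(t)^2-\eta\{c(t)-c(\ell)\}\big]\,d\nu(t).$$

**Lemma 3.** *If $\kappa\le1$, then $F(\ell)\ge0$ for all $\ell\ge0$, and $F(\ell)=\eta c(\ell)$ for $\ell\ge t_+$.*

*Proof.* The second claim follows from (S.2). It also settles the case $\kappa=0$, where $F$ vanishes on $[0,1)$.

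For $\kappa>0$, let $p$ be the density of $\nu$. Since $c'=-c^2$, Fubini's theorem gives

$$F(\ell)=\int_0^\ell\{tp(t)-\eta P(t)\}c(t)^2\,dt .$$

Under $\nu$, the variable $u=\log t$ has density proportional to $\{(t_+-e^u)(e^u-t_-)\}^{1/2}$, which is log-concave. A log-concave density has a log-concave distribution function (Prékopa, 1973). Hence $tp(t)/P(t)$ is nonincreasing on $(t_-,\infty)$. The integrand is thus first nonnegative and then nonpositive. Since $F(0)=F(\infty)=0$, we have $F\ge0$. ∎

**Proposition 1.** *Let $G=Z^{\mathrm T}Z/n$, where $Z$ is an $n\times q$ standard Gaussian matrix, and let $v\mid G\sim\mathcal N(0,G)$. If $q\to\infty$ and $q/n\to\kappa\le1$, then*

$$\liminf q^{-1}\mathcal V(G+\tau I,v)\ge\frac{D(\lambda)}{2\eta}+\rho(\lambda).$$

*Proof.* Fix $0<\theta<c(t_+)/4$. Below, $o(\cdot)$ refers to $q\to\infty$ with $\theta$ fixed. The constants in $O(\theta)$, $O(\theta^2)$ and $O(\sqrt\theta)$ depend only on $\kappa,\tau,\lambda$.

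*Step 1: discretization.* Define $\ell_j$ by $c(\ell_j)=1/\lambda-j\theta$, so that $\ell_0=0$. Put $P_j=P(\ell_j)$ and $p_j=P_j-P_{j-1}$. The indices with $p_j>0$ form an interval $j_0\le j\le j_1$. For these indices, let

$$d_j=\lfloor qP_j\rfloor,\qquad a_j=\ell_{j+1}+\tau,\qquad \phi_j=c(\ell_{j+1})=1/(a_j+\alpha),$$

and set $d_{j_0-1}=0$. Define $\sigma_j^2>0$ by

$$\begin{aligned}p_j\phi_j^2\sigma_j^2&=F(\ell_j)-F(\ell_{j-1})+\eta\theta P_j\\&=\int_{(\ell_{j-1},\ell_j]}\big[tc(t)^2+\eta\{c(\ell_{j-1})-c(t)\}\big]\,d\nu(t).\end{aligned}\tag{S.9}$$

The second expression shows that $\sigma_j^2=\ell_{j+1}+O(\theta)$.

Let $t_1\le\dots\le t_q$ be the eigenvalues of $G$. Let $E_j$ be the span of the eigenvectors with ranks $d_{j-1}+1,\dots,d_j$, and let $j(i)$ be the block containing rank $i$. By Section S1, the event $\mathcal E=\{t_{d_j}\le\ell_{j+1}\text{ for }j_0\le j\le j_1\}$ has probability tending to one. Condition on $\mathcal E$, using Lemma 1(a). The eigenvectors remain uniformly distributed.

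Put $\beta_j=F(\ell_j)/P_j+\eta\theta$ and $E_{\le j}=E_{j_0}\oplus\dots\oplus E_j$. Define $(H_j,v_j)$ as follows.

- The matrix $H_j$ has eigenvalue $a_j$ on $E_{\le j}$, and eigenvalue $a_i$ on $E_i$ for $i>j$.
- Given $H_j$, the vector $v_j$ is centered Gaussian with independent isotropic components. Their variance is $\beta_j/\phi_j^2$ per coordinate on $E_{\le j}$, and $\sigma_i^2$ per coordinate on $E_i$ for $i>j$.

By (S.9), $\beta_{j_0}=\phi_{j_0}^2\sigma_{j_0}^2$. On $\mathcal E$ we have $H_{j_0}\succeq G+\tau I$. Couple $v$ and $v_{j_0}$ through the same standard Gaussian vector. Then

$$E\|v-v_{j_0}\|^2\le E\sum_i|t_i-\sigma_{j(i)}^2|\le\sum_i\ell_{j(i)+1}-E\operatorname{tr}G+O(\theta)q=\{O(\theta)+o(1)\}q .$$

Lemma 1 now gives, for the original unconditional law,

$$\mathcal V(G+\tau I,v)\ge P(\mathcal E)\big[\mathcal V(H_{j_0},v_{j_0})-\{O(\sqrt\theta)+o(1)\}q\big].\tag{S.10}$$

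*Step 2: raising and merging.* Let

$$\Gamma_j=P_jJ(a_j,\beta_j)+\sum_{i=j+1}^{j_1}p_iJ(a_i,\phi_i^2\sigma_i^2),\qquad X_j=q^{-1}\mathcal V(H_j,v_j)-\Gamma_j .$$

We show that $X_j\ge X_{j+1}-o(1)$ for $j<j_1$. Apply Lemma 2 to raise $a_j$ to $a_{j+1}$. This is allowed because Lemma 3 gives

$$\beta'=\beta_j-\eta\theta=F(\ell_j)/P_j\ge0 .$$

The new matrix is $H_{j+1}$. Call the new vector $v'$, and let $v''$ be its projection on $E_{\le j+1}$.

Given $H_{j+1}$, the position of $E_{\le j}$ inside $E_{\le j+1}$ is uniform. Hence $v''$ is spherically symmetric in that space and independent of the other components of $v'$. By the law of large numbers and (S.9),

$$\phi_{j+1}^2\|v''\|^2/q\to P_j\beta'+p_{j+1}\phi_{j+1}^2\sigma_{j+1}^2=P_{j+1}\beta_{j+1}\quad\text{in }L^1 .\tag{S.11}$$

Keep the direction of $v''$ and replace its length by an independent copy of $\sqrt{\beta_{j+1}}\,\chi_{d_{j+1}}/\phi_{j+1}$. This produces exactly the law of $(H_{j+1},v_{j+1})$, and the mean squared change in the vector is $o(q)$. Lemmas 2 and 1(b) give

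$$q^{-1}\{\mathcal V(H_j,v_j)-\mathcal V(H_{j+1},v_{j+1})\}\ge P_j\{J(a_j,\beta_j)-J(a_{j+1},\beta')\}-o(1).$$

Since $J$ is affine in $\beta$, the equality in (S.11) shows that the right side is $\Gamma_j-\Gamma_{j+1}-o(1)$, as required.

*Step 3: the last stage.* At $j=j_1$, the matrix is $aI$ with $a=a_{j_1}$. Write $\phi=\phi_{j_1}$. Lemma 3 gives $\beta_{j_1}=\eta(\phi+2\theta)$.

Rescale $v_{j_1}$ so that this value becomes $\beta=\eta(\phi-\theta)$. The mean squared change is $O(\theta^2)q$, so Lemma 1(b) costs $O(\theta)q$. Next apply Lemma 2 with $\phi'=\theta$ and $\beta'=0$. Since $\mathcal V\ge0$ and $J(a',0)=-\frac12\log(1-\alpha\theta)=O(\theta)$, we obtain $X_{j_1}\ge-O(\theta)$.

The number of stages is fixed, so $X_{j_0}\ge-O(\theta)-o(1)$. Moreover,

$$\Gamma_{j_0}=\frac12\sum_jp_j\Big(\frac{\sigma_j^2\phi_j}\eta+\log\frac{\ell_{j+1}+\lambda}{\ell_{j+1}+\tau}\Big)=\frac{D(\lambda)}{2\eta}+\rho(\lambda)+O(\theta).$$

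Insert these bounds in (S.10). Let $q\to\infty$ and then $\theta\downarrow0$. ∎

### S4. Proof of Theorem 1

*Step 1: Fisher information of the transcript.* This decomposition follows Barnes et al. (2020). Fix $U$, and let $\Pi_k$ be the transcript on link $k$. Let $\mathcal A_k(s_k)$ be the set of local samples on which machine $k$ would send its bits in $s_k$. For every $s=(s_1,\dots,s_K)$ compatible with the center's rules,

$$P(\Pi_1=s_1,\dots,\Pi_K=s_K)=\prod_kP\{\mathcal D_k\in\mathcal A_k(s_k)\}.$$

The score for $\mu$ is therefore $\sum_k\psi_k$, where $\psi_k$ is $E\{x_k^{\mathrm T}\varepsilon_k\mid\mathcal D_k\in\mathcal A_k(s_k)\}$ evaluated at $s_k=\Pi_k$. It is also the conditional mean of $x_k^{\mathrm T}\varepsilon_k$ given the whole transcript.

The finitely many products above sum to one even if each machine has its own value $\mu_k$ of the focus. Differentiating this identity in $\mu_k$ and $\mu_l$ gives $E\psi_k\psi_l=0$ for $k\ne l$. After averaging over $U$, the Fisher information is thus

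$$N-\sum_kL_k(\mu,\delta),\qquad L_k(\mu,\delta)=E_{\mu,\delta}(x_k^{\mathrm T}\varepsilon_k-\psi_k)^2\in[0,n],$$

where $\delta=\sqrt n\gamma$.

Give $\mu$ the prior density $\cos^2(\pi\mu/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality (Gill and Levit, 1995) states that the reciprocal of the Bayes risk is at most the prior information plus the mean Fisher information. Hence, whenever $\|\delta\|^2\le q/\tau$,

$$N-1/\mathcal R+\pi^2\ge\sum_kE_\mu L_k(\mu,\delta).$$

Fix $\tau'>\tau$, and draw $\delta\sim\mathcal N(0,I/\tau')$ independently of $\mu$. The probability that $\|\delta\|^2>q/\tau$ is exponentially small in $q$, and hence is $o(1/N)$. Therefore

$$N-1/\mathcal R\ge\sum_kEL_k(\mu,\delta)-\pi^2-o(1).\tag{S.12}$$

*Step 2: reduction to two parties.* Fix $\mu$, $U$ and $k$. Put

$$H=Z_k^{\mathrm T}Z_k/n+\tau'I,\qquad v=Z_k^{\mathrm T}x_k/\sqrt n,\qquad r=Z_k^{\mathrm T}(y_k-\mu x_k)/\sqrt n .$$

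Then $A=(H,v,r)$ is sufficient for $\delta$ in $\mathcal D_k$. It has the law considered in Proposition 1, with $\tau'$ in place of $\tau$.

The center and the other machines act on link $k$ as a single party. The event that a given prefix of $\Pi_k$ occurs is thus the intersection of an event for $\mathcal D_k$ and an event for the other samples. These samples are independent of $\mathcal D_k$ given $\delta$, so $(\Pi_k,\psi_k)$ is admissible. They also remain independent given $\delta$ and any prefix.

Expand $I(\Pi_k;\mathcal D_k\mid\delta)+I(\Pi_k;\delta\mid\mathcal D_k)$ bit by bit with the chain rule. A bit from the center contributes nothing to the first term, by the independence just noted. A bit from the machine contributes nothing to the second. The sum is therefore at most $E|\Pi_k|\log2$, where $|\Pi_k|$ is the length of $\Pi_k$.

Since $x_k^{\mathrm T}\varepsilon_k=x_k^{\mathrm T}(y_k-\mu x_k)-v^{\mathrm T}\delta$, we conclude that

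$$E(x_k^{\mathrm T}\varepsilon_k-\psi_k)^2\ge E\operatorname{Var}(v^{\mathrm T}\delta+\psi_k\mid\mathcal D_k,\Pi_k)\ge2\eta\{\mathcal V(H,v)-E|\Pi_k|\log2\}.$$

*Step 3: summation.* Choose $\lambda\ge\tau'$ so that $\frac12\int\log\{(t+\lambda)/(t+\tau')\}d\nu=R$, and take $\eta$ from (S.2). The number $\mathcal V(H,v)$ does not depend on $\mu$, $U$ or $k$, and $\sum_k|\Pi_k|\le B$. Average the last display over $\mu$ and $U$, and sum over $k$. By (S.12) and Proposition 1,

$$\liminf\Delta\ge2\eta\{D(\lambda)/(2\eta)+R-R\}=D(\lambda).$$

As $\tau'\downarrow\tau$, we have $\lambda\to\lambda_R$. ∎

### S5. Proof of Theorem 2

First let $R>0$ and fix $R'\in(\rho(\lambda),R)$. With $\alpha$ and $c$ as in (S.2), put $\omega^2=\alpha\int c^2d\nu/\int c\,d\nu$. The codebooks are independent across machines. Each consists of the zero vector and $\lceil e^{qR'}\rceil$ independent $\mathcal N(0,\omega^2I)$ vectors.

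The next lemma is a version of the random coding bound of Harbuzova et al. (2026, Theorem 2). We include a short proof.

**Lemma 4.** *For a machine that uses its codebook,*

$$\limsup q^{-1}E(z_{k,0}-w_k)^{\mathrm T}H_k^{-1}(z_{k,0}-w_k)\le m(\lambda).$$

*Proof.* Write $z=z_{k,0}$, $H=H_k$ and $\Phi=(H+\alpha I)^{-1}$. Given $(z,H)$, let $\mathbb Q$ be the law of $w=\alpha\Phi z+\omega(H\Phi)^{1/2}\xi$, with $\xi$ standard Gaussian. Let $\mathbb P=\mathcal N(0,\omega^2I)$. The quadratic forms below have bounded matrices, so Chebyshev's inequality and Section S1 give, in probability,

$$\begin{aligned}
q^{-1}(z-w)^{\mathrm T}H^{-1}(z-w)&\to\textstyle\int(t+\tau)c^2d\nu+\omega^2\int c\,d\nu=m(\lambda),\\
q^{-1}\|w\|^2&\to\textstyle\alpha^2\int c^2d\nu+\omega^2(1-\alpha\int c\,d\nu)=\omega^2,\\
q^{-1}\log\frac{d\mathbb Q}{d\mathbb P}(w)&=\frac{-\log\det(H\Phi)-\|\xi\|^2+\|w\|^2/\omega^2}{2q}\to\rho(\lambda).
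\end{aligned}$$

Fix $0<\theta<R'-\rho(\lambda)$. Consider the set of $w$ on which the first and third quantities exceed their limits by at most $\theta$. With probability tending to one over $(z,H)$, this set has $\mathbb Q$-probability at least $1/2$. It then has $\mathbb P$-probability at least $\frac12e^{-q\{\rho(\lambda)+\theta\}}$, so the codebook meets it with probability tending to one.

Because zero is a codeword, the minimal distortion divided by $q$ is at most $\|z\|^2/(q\tau)$, which is uniformly integrable. Take expectations and let $\theta\downarrow0$. ∎

*The pilot.* The vector $\bar\gamma_k=\tilde Z_k^{\mathrm T}\tilde y_k/(n-1)$ is unbiased for $\gamma$. We have $E\|\bar\gamma_k\|^4=O(q^2/n^2)$ uniformly on $\Theta_\tau$. This follows from Section S1 and the fact that $\|\tilde Z_k^{\mathrm T}\tilde\varepsilon_k\|^2$ is a product of independent $\chi^2_{n-1}$ and $\chi^2_q$ variables.

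Take a $K^{-1}\sqrt{q/n}$-net, of size at most $(3K^2)^q$, of the ball of radius $K\sqrt{q/n}$. A pilot machine sends the nearest net point, or zero if $\bar\gamma_k$ is outside the ball. The mean squared quantization error is $O(K^{-2}q/n)$. Hence

$$E\|\hat\gamma-\gamma\|^2=O(K^{-1/2}q/n)=o(q/n).$$

The pilot costs $O(\sqrt Kq\log K)=o(Kq)$ bits.

*The risk.* The variables $\|x_k\|$, $z_{k,0}$, $\varepsilon_{k,0}$, $\tilde Z_k$ and $\tilde\varepsilon_k$ are independent, and

$$\|x_k\|(\hat\mu_k-\mu)=\varepsilon_{k,0}-(z_{k,0}-w_k)^{\mathrm T}(\tilde\gamma_k-\gamma)-w_k^{\mathrm T}(\hat\gamma-\gamma).$$

Changing the signs of $z_{k,0}$, $\varepsilon_{k,0}$ and the $k$th codebook changes the sign of $\hat\mu_k-\mu$ and leaves the other errors unchanged. The errors are therefore centered and uncorrelated.

Put $u=H_k^{-1}(z_{k,0}-w_k)$. This vector is spherically symmetric, and $(u,\tilde Z_k)$ is independent of $\tilde\varepsilon_k$. Since $H_k(\tilde\gamma_k-\gamma)=-\tau\gamma+\tilde Z_k^{\mathrm T}\tilde\varepsilon_k/n$,

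$$\begin{aligned}E\{(z_{k,0}-w_k)^{\mathrm T}(\tilde\gamma_k-\gamma)\}^2&=\frac{\tau^2\|\gamma\|^2}qE\|u\|^2+\frac1nEu^{\mathrm T}(H_k-\tau I)u\\&\le\frac1nEu^{\mathrm T}H_ku .\end{aligned}\tag{S.13}$$

For machines that use a codebook, Lemma 4 bounds this by $(q/n)\{m(\lambda)+o(1)\}$. For the $o(K)$ pilot machines, it is at most $q/(n\tau)$.

For a machine that uses a codebook, $w_k$ is spherically symmetric and independent of $\hat\gamma$. Also $\|z_{k,0}-w_k\|^2\le\lambda_{\max}(H_k)\|z_{k,0}\|^2/\tau$, so $E\|w_k\|^2=O(q)$. Hence $E\{w_k^{\mathrm T}(\hat\gamma-\gamma)\}^2=o(q/n)$.

The error $\varepsilon_{k,0}$ is independent of the other two terms, and $E\|x_k\|^{-2}=1/(n-2)$. Applying Minkowski's inequality to those two terms gives

$$\mathcal R\le\frac{1+(q/n)\{m(\lambda)+o(1)\}}{K(n-2)}.\tag{S.14}$$

By (S.1), $\limsup\Delta\le m(\lambda)/\{1+\kappa m(\lambda)\}=D(\lambda)$.

*Rounding.* The two transmitted scalars and $w_k^{\mathrm T}\hat\gamma$ have eighth moments bounded by a fixed power of $N$, uniformly on $\Theta_\tau$. Clip the scalars at $\pm N^{a}$ and round them to multiples of $N^{-a}$. For a sufficiently large constant $a$, this changes $\hat\mu$ by $O(N^{-2})$ in $L^2$, so (S.14) still holds. The total number of bits is $KqR'/\log2+o(Kq)+O(K\log N)$, which is eventually at most $B$.

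If $R=0$, take all $w_k=0$ and omit the pilot. The bound in (S.13) becomes $n^{-1}E\operatorname{tr}H_k^{-1}=(q/n)\{m(\tau)+o(1)\}$. Only $O(K\log N)$ bits are sent, which Assumption 2 permits. ∎

### S6. Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Theorems 1 and 2 show that both infima converge to $D(\lambda_R)$. By (S.1),

$$m=\frac D{1-\kappa D},\qquad \lambda=\frac{(1-D)(1-\kappa D)}D .$$

Thus $D(\tau)=D_\tau$. Since $2\rho'(\lambda)=m(\lambda)$,

$$2\frac{d\rho}{dD}=\frac D{1-\kappa D}\Big(\kappa-\frac1{D^2}\Big)=\Psi'(D)<0 .$$

Integration gives (2.3) and the uniqueness of its solution. The last claim follows from $1/(N\mathcal R)=1-(q/n)\Delta$. ∎

*Proof of Corollary 1.* The set $\Theta_0$ contains every $\Theta_\tau$, and $D_\tau\to1$ as $\tau\downarrow0$. Extend $\Psi$ to $D=1$ by continuity. By Theorem 3, $\liminf\Delta$ on $\Theta_0$ is at least the solution of $\Psi(D)-\Psi(1)=2R$. Substituting $D=(1-e)/\kappa$ gives (3.1), and the same substitution in (2.3) gives the final claim.

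For $R=0$ the solution is $D=1$. The local least squares estimates of $\mu$ are independent and unbiased, with variance $1/(n-q-2)$ and an error distribution that does not depend on $\gamma$. After rounding as in Section S5, their average has $\Delta\to1$. ∎

*Proof of Corollary 2.* For $\kappa=0$, equation (2.3) gives $D^*=\exp(-2R)/(1+\tau)$, which yields the expansion.

The stated model average is (2.2) with $w_k=0$ and with $\tilde\gamma_k$ replaced by $1/(1+\tau)$ times the least squares estimate from $(\tilde y_k,\tilde Z_k)$. The left side of (S.13) then equals

$$\frac{\tau^2\|\gamma\|^2+q/(n-q-2)}{(1+\tau)^2}\le\frac qn\Big\{\frac1{1+\tau}+o(1)\Big\}.$$

The rest of Section S5 applies unchanged. ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer.

Barak, B., Braverman, M., Chen, X., and Rao, A. (2013). How to compress interactive communication. *SIAM Journal on Computing*, 42(3):1327–1363.

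Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21(236):1–30.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of the 48th ACM Symposium on Theory of Computing*. arXiv:1506.07216.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98(464):900–916.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *The Annals of Statistics*, 49(2):918–943.

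Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Garg, A., Ma, T., and Nguyen, H. L. (2014). On communication cost of distributed statistical estimation and dimensionality. In *Advances in Neural Information Processing Systems 27*. arXiv:1405.1665.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. In *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1901.09100.

Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. (2026). Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, 98(464):879–899.

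Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *The Annals of Mathematical Statistics*, 41(3):783–801.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114(526):668–681.

Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics*, 186(1):142–159.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5(4):379–404.

Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. In *Proceedings of the 31st International Conference on Machine Learning*, pages 1000–1008.

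Zhang, Y., Chen, X., and Xing, Y. (in press). Distributed focused information criterion and focused frequentist model averaging for massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0060.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14(68):3321–3363.
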